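# The AAK theory in ℓᵖ operator norms and sparse approximation by exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\ell^2$, the theorem of Adamjan, Arov and Krein (AAK) says that a best rank-$K$ approximation of an infinite Hankel matrix can be chosen Hankel. We show what remains of this in the operator norm of $\ell^p$. Let $1<p<\infty$ and $\theta=|1/p-1/2|$. A Hankel approximant of rank $K$ always comes within a factor $O(K^3)$ of the best unstructured one. If its rank may be slightly more than linear in $K$, the worst-case loss is exactly $K^{\theta+o(1)}$. At rank $K^{1/(1-\theta)}$ the loss is polylogarithmic, and for $p\ne2$ some power increase of the rank is necessary for this. For $p=1$ the loss is at least $K/8$, however large a rank is allowed. All bounds are independent of the length and the dynamic range of the signal.

## 1 Introduction

A signal is cheap to store, and to realize as a linear system, if it is an exponential sum

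$$g_k=\sum_{j=1}^N c_j z_j^k,\qquad |z_j|<1,\quad k\in\mathbb N_0, \tag{1.1}$$

of small length $N$. One therefore tries to replace a given signal $f=(f_k)_{k\ge0}$ by such a sum. A natural measure of the error uses the Hankel matrix $\Gamma_f=(f_{j+k})_{j,k\ge0}$, which maps past inputs to future outputs. The operator norm $\|\Gamma_{f-g}\|_p$ on $\ell^p$ is the largest output error over inputs of unit $\ell^p$-norm. It dominates $\|f-g\|_p$, with equality for $p=1$.

The sum (1.1) generates a Hankel matrix of rank at most $N$. This leads us to compare

$$a_K(\Gamma_f)=\inf_{\operatorname{rank}L\le K}\|\Gamma_f-L\|_p,\qquad h_N(\Gamma_f)=\inf_{\operatorname{rank}\Gamma_g\le N}\|\Gamma_f-\Gamma_g\|_p .$$

There are two questions. For a given rank, how much accuracy does the Hankel structure cost? Conversely, how long must an exponential sum be to match an unstructured approximation of rank $K$? Both concern the smallest constant $\Lambda_p(K,N)$ such that

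$$h_N(\Gamma)\le\Lambda_p(K,N)\,a_K(\Gamma)$$

for all Hankel matrices $\Gamma$ bounded on $\ell^p$. For $p\neq 2$ it is not obvious that this constant is finite.

The AAK theorem [1] states that $\Lambda_2(K,K)=1$. Plonka and Pototskaia [18] turned it into an algorithm for shortening exponential sums, and stated the AAK identity for $p=1$ as well as for $p=2$. With singular values on the right-hand side the case $p=1$ cannot hold: for $f_k=2^{-k}$ we have $\|\Gamma_f\|_1=2$ and $\|\Gamma_f\|_2=4/3$. In the proof of their Lemma 4.5, however, singular values are read as approximation numbers on $\ell^p$. That reading poses the problem studied here.

Earlier extensions of the AAK theory go in other directions. Treil and Volberg [20] treat weighted Hilbert spaces. Baratchart and Seyfert [7] measure the error of the symbol in $L^p$ of the circle. Finite matrices and intervals are considered in [5, 8, 12]. Hankel operators on $L^p(\mathbb R_+)$ and $\ell^p$ are studied in [6], and $\ell^p$-approximation numbers of Toeplitz matrices in [9]. We know of no earlier bound for $\Lambda_p(K,N)$ with $p\ne2$.

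**Contribution of this paper.** Put $\theta=|1/p-1/2|$. For $1<p<\infty$, $p\ne2$, we prove

$$\begin{aligned}
\Lambda_p(K,K)&\le C_pK^3,\\
\Lambda_p(K,N)&=K^{\theta+o(1)}&&\text{if }N/K\to\infty\text{ and }N=K^{1+o(1)},\\
\Lambda_p(K,N)&\le C_p(\log K)^6&&\text{if }N\ge K^{1/(1-\theta)} .
\end{aligned}$$

In contrast, $\Lambda_1(K,N)\ge K/8$ for every $N$. Thus an AAK theorem holds on every reflexive $\ell^p$, up to logarithms and with rank less than $K^2$. Only for $p=2$ does it hold with nearly linear rank.

The lower bound $K^{\theta-o(1)}$ comes from the non-rigidity of Walsh matrices, discovered by Alman and Williams [4] and extended to Fourier and circulant matrices by Dvir and Liu [11]. Versions in $L_p$-norms are due to Malykhin [14, 15] and Sinai [19]. In particular, [15] obtains power savings in the rank for Fourier matrices and circulants. We prove the variant we need directly, and then show that exponential sums cannot imitate these approximations.

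Section 2 fixes notation and collects known results. Section 3 states the theorems. The upper bounds are proved in Section 4, and Section 5 contains the two examples that give the lower bounds.

## 2 Preliminaries

Sequences are complex, indexed by $\mathbb N_0$, and extended by zero to $\mathbb Z$ when necessary. Intervals consist of integers, $\log$ is the natural logarithm, and $p'$ is the conjugate exponent. We write $P_I$ for the coordinate projection onto $I$ and $S$ for the forward shift. We put $\hat u(z)=\sum u_kz^k$, and use normalized measure on the unit circle.

The Frobenius and trace norms are $\|A\|_F$ and $\|A\|_{\rm tr}$. The singular value $\sigma_K(A)$ is $a_K(A)$ for $p=2$. We often use

$$a_K(A+B)\le a_K(A)+\|B\|_p,\qquad a_{K+N}(A-G)\le a_K(A)\quad\text{if }\operatorname{rank}G\le N .$$

A Hankel matrix $\Gamma$ is symmetric. Hence, for $1<p<\infty$, the numbers $a_K(\Gamma)$ and $h_N(\Gamma)$ are the same for $p$ and $p'$. By the Riesz–Thorin theorem, $\|\Gamma\|_2\le\|\Gamma\|_p$.

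**Hankel matrices of finite rank.** We use the following classical facts, see [17, Chapters 1 and 4]. Let $\Gamma_g$ be bounded on $\ell^2$ and of rank $n$. Then $\hat g=r(z)/\prod_{j=1}^n(1-z_jz)$ with $\deg r<n$ and $|z_j|<1$. Under the identification of $\ell^2$ with the Hardy space $H^2$, the kernel of $\Gamma_g$ is $BH^2$ for a Blaschke product $B$ of degree $n$. In particular $g\in\ell^1$, and $g$ is an $\ell^1$-limit of sums (1.1) of length $n$. So $h_N$ may be computed using exponential sums only.

**Theorem 2.1** (AAK [1]). *If $\Gamma$ is a Hankel matrix bounded on $\ell^2$ and $K\ge0$, there is a Hankel matrix $G$ of rank at most $K$ with $\|\Gamma-G\|_2=\sigma_K(\Gamma)$.*

We call $G$ an *AAK approximant*. It is bounded on every $\ell^p$.

**Operators on $\ell^p$.** Let $1<p<\infty$, $\operatorname{rank}L\le K$ and $\|L\|_p\le R$. An Auerbach basis of the range gives $L=\sum_{k=1}^Ku_kv_k^T$ with $\|u_k\|_p\le1$ and $\|v_k\|_{p'}\le R$. The set function $\mu(I)=\sum_k\|P_Iv_k\|_{p'}^{p'}$ is additive, and

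$$\mu(\mathbb N_0)\le KR^{p'},\qquad \|LP_I\|_p\le\sum_k\|P_Iv_k\|_{p'}\le K\mu(I)^{1/p'} . \tag{2.1}$$

We also need Maurey's factorization theorem in finite dimensions.

**Theorem 2.2** ([16]; [2, Section 7.1]). *Let $1<p<2$. For every finite matrix $T$ there are $d_i>0$ with $\sum_id_i^{1/\theta}\le1$ and $\|\operatorname{diag}(d)^{-1}T\|_2\le C_p\|T\|_{\ell^2\to\ell^p}$.*

**Dyadic decomposition.** Let $[u]_p$ be the norm of convolution with $u$ on $\ell^p(\mathbb Z)$. For $1\le p\le2$,

$$\|\Gamma_u\|_p\le[u]_p\le\|u\|_1^{2\theta}\,[u]_2^{1-2\theta}, \tag{2.2}$$

the second inequality by Riesz–Thorin.

Let $\psi_0$ be the indicator of $\{0,1\}$. For $n\ge1$, let $\psi_n$ equal $1$ at $2^n$, vanish outside $(2^{n-1},2^{n+1})$, and be linear on $[2^{n-1},2^n]$ and on $[2^n,2^{n+1}]$. Then $\sum_n\psi_n=1$ on $\mathbb N_0$. Comparison with Fejér kernels gives $\|\hat\psi_n\|_{L^1}\le3/2$. Since modulation preserves $[u]_p$, the pointwise product satisfies $[\psi_nu]_p\le\frac32[u]_p$. We put

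$$\beta(f)=\sup_{n\ge0}\,[\psi_nf]_p .$$

## 3 Sparse approximation in the ℓᵖ operator norm

Our main result is the following form of the AAK theorem.

**Theorem 3.1.** *Let $1<p<\infty$ and $K\ge2$, and let $\Gamma$ be a Hankel matrix bounded on $\ell^p$. There is a constant $C_p$, depending only on $p$, such that:*

1. *Every AAK approximant $G$ of $\Gamma$ for the rank $K$ satisfies $\|\Gamma-G\|_p\le C_pK^3\,a_K(\Gamma)$.*
2. *For every $N\ge K$,*
$$h_N(\Gamma)\le C_p(\log N)^6\,K^{216K/N}\,\bigl(1+KN^{\theta-1}\bigr)\,a_K(\Gamma).$$

The factor $K^{216K/N}$ is bounded once $N\ge K\log K$. The next two theorems show that the exponent $\theta$ is optimal and that $p=1$ must be excluded.

**Theorem 3.2.** *Let $1\le p<\infty$, $p\ne2$, and $\varepsilon>0$. There is $c>0$ with the following property. For every sufficiently large $K$ there is a finitely supported $f$, with entries in $\{0,1,-1\}$, such that*

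$$h_N(\Gamma_f)\ge K^{\theta-\varepsilon}a_K(\Gamma_f)>0\qquad\text{for all }N\le K^{1+c}.$$

**Theorem 3.3.** *For all $N\ge K\ge1$ we have $\Lambda_1(K,N)\ge K/8$.*

**Corollary 3.4.** *Let $1<p<\infty$, $p\ne2$.*

1. *If $K\to\infty$, $N/K\to\infty$ and $N=K^{1+o(1)}$, then $\Lambda_p(K,N)=K^{\theta+o(1)}$.*
2. *If $N\ge K^{1/(1-\theta)}$ and $K\ge2$, then $\Lambda_p(K,N)\le C_p(\log K)^6$.*
3. *Let $\alpha(p)$ be the infimum of all $\alpha\ge1$ with $\Lambda_p(K,\lceil K^\alpha\rceil)\le K^{o(1)}$. Then $1<\alpha(p)\le1/(1-\theta)<2$. For $p=1$ no such $\alpha$ exists.*

**Proof.** In (1), the upper bound is Theorem 3.1(2) and the lower bound is Theorem 3.2. For (2), apply Theorem 3.1(2) with $N=\lceil K^{1/(1-\theta)}\rceil$ and use monotonicity in $N$. Assertion (3) follows from (2), Theorem 3.2 with $\varepsilon=\theta/2$, and Theorem 3.3. ∎

**Remarks 3.5.**

1. For exponential sums, the nodes of the approximant in Theorem 3.1(1) are those computed by the algorithm of [18], under the simplicity assumptions made there. The same approximant serves all $p$.
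2. Both $a_K$ and $h_N$ are continuous in $f\in\ell^1$. So the lower bounds are also approached by signals of the form (1.1).
3. The construction behind Theorem 3.1(2) has three steps. We subtract an AAK approximant, average a good unstructured approximation of the remainder along antidiagonals, and apply Theorem 2.1 to the average. We make no claim about its computational cost.
4. We do not determine the exact value of $\alpha(p)$, the best exponent for $N=K$, or whether the logarithms are needed.

## 4 The AAK theory on ℓᵖ

By duality and Theorem 2.1 it suffices to prove Theorem 3.1 for $1<p<2$. In this section $p$ is in this range, $K\ge2$, and all Hankel matrices are bounded on $\ell^p$. The letter $C$ denotes constants depending only on $p$.

### 4.1 Basic estimates for infinite Hankel matrices

**Averaging along antidiagonals.** For $n\ge3$ put

$$U_n=[2^{n-3},2^{n-2}),\qquad J_n=[2^{n-3},2^{n+1}).$$

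Let $W\subset U_n$ with $|W|\ge|U_n|/2$. For a matrix $A$ supported on $W\times J_n$, define the sequence

$$\mathcal A_WA=\psi_nu,\qquad u_t=\frac1{|W|}\sum_{i\in W}A_{i,t-i}.$$

**Lemma 4.1.** *We have $\mathcal A_W(P_W\Gamma_fP_{J_n})=\psi_nf$. Moreover, for $r\in\{p,2\}$,*

$$[\mathcal A_WA]_r\le C\|A\|_r,\qquad \|\mathcal A_WA\|_1\le C\|A\|_F,\qquad \|\Gamma_{\mathcal A_WA}\|_{\rm tr}\le C\|A\|_{\rm tr}.$$

**Proof.** 1. If $\psi_n(t)\ne0$ and $i\in U_n$, then $t-i\in J_n$. This gives the identity. Note also that $|J_n|\le2^{n+1}\le32|W|$.

2. For finitely supported $x,y$ on $\mathbb Z$,
$$\sum_tu_t(x*y)_t=\frac1{|W|}\sum_{s\in\mathbb Z}\ \sum_{i,j}y_{i-s}A_{ij}x_{j+s}.$$
Bound the inner sum by $\|A\|_r\|P_{W-s}y\|_{r'}\|P_{J_n+s}x\|_r$ and apply Hölder's inequality in $s$. We obtain $[u]_r\le(|J_n|/|W|)^{1/r}\|A\|_r$, and the first bound follows. The second follows from $\|u\|_1\le|W|^{-1}\sum|A_{ij}|$ and Cauchy–Schwarz.

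3. For the third bound we may take $A=vw^T$. Then $u=|W|^{-1}v*w$, so $g=\psi_nu$ satisfies $\|\hat g\|_{L^1}\le\frac32|W|^{-1}\|v\|_2\|w\|_2$. As in [17, Chapter 6], $\Gamma_g$ is the mean over $|z|=1$ of the rank-one matrices $\hat g(z)(z^{-j-k})_{j,k<2^{n+1}}$. Hence $\|\Gamma_g\|_{\rm tr}\le2^{n+1}\|\hat g\|_{L^1}$. ∎

For $n\le2$ we have $[\psi_nf]_p\le8\|\Gamma_f\|_2$. Together with (2.2) and Lemma 4.1 for $A=P_{U_n}\Gamma_fP_{J_n}$, this yields

$$\beta(f)\le C\,\|\Gamma_f\|_F^{2\theta}\,\|\Gamma_f\|_2^{1-2\theta}. \tag{4.1}$$

**Interaction between scales.** Part (1) of the next lemma says that a low-rank matrix cannot help far from the diagonal. It fails for $p=1$. Part (2) is the usual bisection argument for triangular truncation, see [13].

**Lemma 4.2.**

1. *Let $\Gamma=L+E$ be Hankel, with $\operatorname{rank}L\le K$, $\|L\|_p\le R$ and $\|E\|_p\le a$. For integers $s,T\ge1$, both $P_{[Ts,\infty)}\Gamma P_{[0,s)}$ and $P_{[0,s)}\Gamma P_{[Ts,\infty)}$ have norm at most $a+KRT^{-1/p'}$ on $\ell^p$.*
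2. *Let $I_1,\dots,I_M$ be disjoint sets, and put $P_{\le k}=\sum_{l\le k}P_{I_l}$ and $P_{>k}=\sum_{l>k}P_{I_l}$. If $P_{>k}AP_{\le k}$ and $P_{\le k}AP_{>k}$ have norm at most $\gamma$ for all $k$, then*
$$\Bigl\|\sum_{k\ne l}P_{I_k}AP_{I_l}\Bigr\|_p\le\gamma\lceil\log_2M\rceil .$$

**Proof.** 1. Let $x$ be a unit vector supported in $[0,s)$, and let $0\le\nu<T$. For $i\ge Ts$ we have $(\Gamma x)_i=(\Gamma S^{\nu s}x)_{i-\nu s}$. By (2.1),
$$\|P_{[Ts,\infty)}\Gamma x\|_p\le a+\sum_k\|P_{[\nu s,(\nu+1)s)}v_k\|_{p'} .$$
By Hölder's inequality, the mean of the right-hand side over $\nu$ is at most $a+KRT^{-1/p'}$. The same argument for $\Gamma=L^T+E^T$ on $\ell^{p'}$ bounds the other corner by $a+KRT^{-1/p}$, which is no larger.

2. Bisect $\{1,\dots,M\}$ repeatedly. Each pair $k\ne l$ is separated at exactly one of $\lceil\log_2M\rceil$ levels. The contribution of one level is a sum of submatrices of the given corners, with disjoint row sets and disjoint column sets. So its norm is at most $\gamma$. ∎

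We can now control the operator norm one scale at a time.

**Theorem 4.3.** *We have $\|\Gamma_f\|_p\le C(\log K)^2\bigl(a_K(\Gamma_f)+\beta(f)\bigr)$.*

**Proof.** Put $\Gamma=\Gamma_f$, $R=\|\Gamma\|_p$ and $\beta=\beta(f)$. We may assume $a_K(\Gamma)<R$. Fix $a$ with $a_K(\Gamma)<a\le R$, and write $\Gamma=L+E$ with $\operatorname{rank}L\le K$ and $\|E\|_p\le a$. Then $\|L\|_p\le2R$.

1. Call a set $I$ *light* if $\mu(I)\le(R/(4K))^{p'}$. By (2.1), $\|LP_I\|_p\le R/4$ for light $I$, and a disjoint family of non-light sets has at most $K(8K)^{p'}$ members.

Run through the dyadic blocks $\{0\},[1,2),[2,4),\dots$, taking alternately a maximal light union of consecutive blocks (possibly empty) and one further block. Each such pair has a non-light union. We thus partition $\mathbb N_0$ into $M\le2K(8K)^{p'}+1$ intervals, each light or a single dyadic block. Put $\lambda=\lceil\log_2M\rceil\le C\log K$.

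2. If $I$ is light, then $\|P_I\Gamma P_I\|_p\le a+R/4$. If $I$ is a dyadic block, then $P_I\Gamma P_I$ is a submatrix of $\Gamma_{(\psi_m+\psi_{m+1})f}$ for some $m$, and has norm at most $2\beta$.

3. Choose an integer $d\le C\log K$ with $2K2^{-d/p'}\lambda\le1/4$. Consider a cut of the partition, at $s=2^m$. The matrix $P_{[s,2^ds)}\Gamma P_{[0,s)}$ and its transpose involve only $f_t$ with $2^m\le t\le2^{m+d+1}$. There $\psi_m+\dots+\psi_{m+d+1}=1$, so both have norm at most $(d+2)\beta$. By Lemma 4.2(1), the two full corners at $s$ have norm at most
$$(d+2)\beta+a+2KR\,2^{-d/p'} .$$
Lemma 4.2(2) and step 2 now give
$$R\le 2\beta+a+\frac R4+\lambda\bigl((d+2)\beta+a\bigr)+\frac R4 .$$
Absorb $R/2$ and let $a\downarrow a_K(\Gamma)$. ∎

**Deleting rows.** The averaging operator still works when half of the rows are discarded. We use this freedom to pass from $\ell^p$ to $\ell^2$.

**Lemma 4.4.** *Let $\mathcal N$ be a finite nonempty set of integers $n\ge3$ with pairwise disjoint $J_n$. Put*
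$$U=\bigcup_{n\in\mathcal N} U_n,\qquad J=\bigcup_{n\in\mathcal N} J_n,\qquad A=\sum_{n\in\mathcal N}P_{U_n}\Gamma P_{J_n}.$$
*Suppose that $\|\Gamma\|_2\le a$, $\operatorname{rank}L\le K$ and $\|A-P_ULP_J\|_p\le a$. Then for at least half of the $n\in\mathcal N$ there are $W_n\subset U_n$ with $|W_n|\ge|U_n|/2$ such that the matrices $L_n=P_{W_n}LP_{J_n}$ satisfy*
$$\|L_n\|_2\le Ca,\qquad\sum_n\|L_n\|_{\rm tr}\le CKa .$$

**Proof.** We work with matrices indexed by $J$. Put $M=|\mathcal N|$ and $E=A-P_ULP_J$. Let $\Delta$ be diagonal, with entry $(M|J_n|)^{-\theta}$ on $J_n$. Hölder's inequality gives $\|\Delta\|_{\ell^2\to\ell^p}\le1$. By Theorem 2.2 there are $d_i>0$ with $\sum d_i^{1/\theta}\le1$ and $\|\operatorname{diag}(d)^{-1}E\Delta\|_2\le Ca$. Put
$$W_n=\{i\in U_n:\ d_i^{1/\theta}\le4/(M|U_n|)\}.$$
If $|W_n|<|U_n|/2$, then $\sum_{i\in U_n}d_i^{1/\theta}>2/M$. This happens for fewer than $M/2$ indices $n$, which we discard. Let $W$ be the union of the remaining $W_n$.

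Since $|J_n|\le16|U_n|$ and $\theta<1/2$, we have $d_i\le8\Delta_{ii}$ on $W$. Hence $\|P_W\Delta^{-1}E\Delta\|_2\le Ca$. Further, $A$ is block diagonal, commutes with $\Delta$, and has $\|A\|_2\le a$. Therefore
$$Z=P_W\Delta^{-1}P_ULP_J\Delta=P_WA-P_W\Delta^{-1}E\Delta$$
has rank at most $K$ and $\|Z\|_2\le Ca$. Thus $\|Z\|_{\rm tr}\le CKa$. The $L_n$ are the diagonal blocks $P_{J_n}ZP_{J_n}$, and the sum of their trace norms is at most $\|Z\|_{\rm tr}$. ∎

### 4.2 Hankel matrices with small ℓ² norm

**Theorem 4.5.** *Let $\Gamma=\Gamma_f$ satisfy $\|\Gamma\|_2\le a$ and $a_K(\Gamma)<a$. Then:*

1. $\|\Gamma\|_p\le CK^\theta(\log K)^2a$.
2. $h_N(\Gamma)\le C(\log N)^5(1+KN^{\theta-1})\,a$ *for all $N\ge K$.*

**Proof.** Write $\Gamma=L+E$ with $\operatorname{rank}L\le K$ and $\|E\|_p\le a$. For $n\le2$ we have $[\psi_nf]_p\le8a$. For $n\ge3$ and any $W_n\subset U_n$ with $|W_n|\ge|U_n|/2$, Lemma 4.1 gives

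$$\psi_nf=\mathcal A_{W_n}L_n+e_n,\qquad L_n=P_{W_n}LP_{J_n},\qquad[e_n]_p\le Ca, \tag{4.2}$$

where $e_n=\mathcal A_{W_n}(P_{W_n}EP_{J_n})$.

1. Apply Lemma 4.4 to $\mathcal N=\{n\}$. Then $\|L_n\|_2\le Ca$ and $\|L_n\|_F\le C\sqrt K\,a$. Lemma 4.1 and (2.2) give $[\mathcal A_{W_n}L_n]_p\le CK^\theta a$. Hence $\beta(f)\le CK^\theta a$, and Theorem 4.3 proves assertion (1).

2. By (1), $\|L\|_p\le R:=CKa$. Put
$$\mathcal N_0=\{n\ge3:\ \|LP_{J_n}\|_p>a\}.$$
Each integer lies in at most four of the $J_n$. So (2.1) gives $|\mathcal N_0|\le4K(KR/a)^{p'}\le K^C$. For $n\ge3$ outside $\mathcal N_0$ we have $\|P_{U_n}\Gamma P_{J_n}\|_p\le2a$, and therefore $[\psi_nf]_p\le Ca$.

3. Choose an integer $d\le C\log K$ with $KR\,2^{-d/p'}\le a$. Split $\mathcal N_0$ into residue classes modulo $d+4$, and let $\mathcal N$ be a nonempty subset of one class. If $n<n'$ lie in $\mathcal N$, then $J_n\subset[0,2^{n+1})$ and $J_{n'}\subset[2^d2^{n+1},\infty)$. By both parts of Lemma 4.2,
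$$\Bigl\|\sum_{n\ne n'\in\mathcal N}P_{J_n}\Gamma P_{J_{n'}}\Bigr\|_p\le Ca\log K .$$
So Lemma 4.4 applies to $\mathcal N$, with $Ca\log K$ in place of $a$.

Each application supplies sets $W_n$ for at least half of $\mathcal N$, and we repeat with the rest. One class is exhausted after $C\log K$ applications. Altogether we obtain $W_n$ for every $n\in\mathcal N_0$, with
$$\sum_{n\in\mathcal N_0}\|L_n\|_{\rm tr}\le CK(\log K)^3a .$$

4. Put $g=\sum_{n\in\mathcal N_0}\mathcal A_{W_n}L_n$. By Lemma 4.1,
$$\Sigma:=\|\Gamma_g\|_{\rm tr}\le CK(\log K)^3a .$$
By (4.2) and step 2, $f-g$ is a sum over $n$ of sequences supported in $\operatorname{supp}\psi_n$, each with $[\,\cdot\,]_p\le Ca$. Each $\psi_m$ meets at most three of these supports. Hence $\beta(f-g)\le Ca$.

5. Let $\Gamma_{\tilde g}$ be an AAK approximant of $\Gamma_g$ for the rank $N$. Then $\|\Gamma_{g-\tilde g}\|_2=\sigma_N(\Gamma_g)\le\Sigma/N$. For $j\ge2N$,
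$$\sigma_j(\Gamma_{g-\tilde g})\le\sigma_{j-N}(\Gamma_g)\le\frac{\Sigma}{j-N+1}.$$
Thus $\|\Gamma_{g-\tilde g}\|_F^2\le3\Sigma^2/N$, and (4.1) gives $\beta(g-\tilde g)\le C\Sigma N^{\theta-1}$.

Finally, $a_{K+N}(\Gamma_{f-\tilde g})<a$. Theorem 4.3, with $K+N$ in place of $K$, yields
$$\|\Gamma_{f-\tilde g}\|_p\le C(\log N)^2\bigl(a+\Sigma N^{\theta-1}\bigr).$$
This proves assertion (2). ∎

### 4.3 Proof of the AAK theorem on ℓᵖ

It remains to remove the assumption on $\|\Gamma\|_2$, which may be arbitrarily large compared with $a_K(\Gamma)$. We need two bounds for singular values. The first uses the perturbation determinant method, as in [10].

**Lemma 4.6.** *Let $\Gamma$ be Hankel with $a_K(\Gamma)<1$ and $\|\Gamma\|_p\le R$, where $R\ge2$. Then $\sigma_m(\Gamma)\le2R^{3K/m}$ for all $m\ge1$.*

**Proof.** The finite sections of $\Gamma$ converge strongly to $\Gamma$. By the max–min formula for $\sigma_m$, it suffices to treat a finite section $T$.

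Write $T=L+E$ with $\operatorname{rank}L\le K$ and $\|E\|_p\le1$. Since $T$ is symmetric,
$$T^*T=\overline TT=\overline EE+F,\qquad \operatorname{rank}F\le2K,\qquad\|F\|_p\le R^2+1 .$$
The function
$$D(z)=\frac{\det(I-zT^*T)}{\det(I-z\overline EE)}=\det\bigl(I-zF(I-z\overline EE)^{-1}\bigr)$$
is holomorphic for $|z|<1$, and $D(0)=1$. For $|z|\le1/2$, the matrix $zF(I-z\overline EE)^{-1}$ has at most $2K$ nonzero eigenvalues, each of modulus at most $R^2+1$. Hence $|D(z)|\le(R^2+2)^{2K}\le R^{6K}$ there.

If $\sigma_m(T)^2>2$, then $\sigma_0(T)^{-2},\dots,\sigma_m(T)^{-2}$ are zeros of $D$ in $|z|<1/2$, counted with multiplicity. Jensen's formula gives $(\sigma_m(T)^2/2)^{m+1}\le R^{6K}$, and the bound follows. ∎

The second bound does not involve the norm of the matrix. It rests on the commutation relation between Hankel and triangular Toeplitz matrices, which is also a main tool of [18].

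**Lemma 4.7.** *If $G$ is a Hankel matrix of rank at most $n$, then $\sigma_K(G)\le Cn^{1+2\theta}a_K(G)$.*

**Proof.** We may assume that the rank is exactly $n\ge1$. Identify $\ell^2$ with $H^2$. Then $\ker G=b_1\cdots b_nH^2$, where $b_k(z)=(z-z_k)/(1-\bar z_kz)$. Order the zeros so that $\delta_k=1-|z_k|$ is non-increasing. The Takenaka–Malmquist functions
$$e_k(z)=\frac{\sqrt{1-|z_k|^2}}{1-\bar z_kz}\;b_1(z)\cdots b_{k-1}(z),\qquad k=1,\dots,n,$$
form an orthonormal basis of $(\ker G)^\perp$. Let $Q$ be the orthogonal projection onto this space.

1. On the circle, $|b_i'|\le2/\delta_k$ for $i\le k$. Hence $|e_k'|\le(2n/\delta_k)|e_k|$, and $\|e_k'\|_{L^2}\le2n/\delta_k$. Split the coefficient sequence of $e_k$ at the index $\lceil n/\delta_k\rceil$ and apply Cauchy–Schwarz to both parts. This gives $\|e_k\|_{\ell^1}\le C(n/\delta_k)^{1/2}$. Interpolating with $\|e_k\|_{\ell^2}=1$, we get
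$$\|e_k\|_{\ell^p}\le C(n/\delta_k)^\theta. \tag{4.3}$$

2. Fix $\gamma>1$ with $2\theta\gamma<1$, and define on the circle
$$w(z)=\sum_{k=1}^n\delta_k^{\gamma-1}|1-\bar z_kz|^{-\gamma}.$$
For $s>1$ we have the elementary bound $\int|1-\bar z_kz|^{-s}\le C_s\delta_k^{1-s}$. In particular $\int w\le Cn$.

Let $\varphi$ be the outer function with $|\varphi|=w^\theta$. Both $\varphi$ and $1/\varphi$ are bounded. Write $T_\varphi$ for the lower triangular Toeplitz matrix of multiplication by $\varphi$. Comparing entries shows that $T_\varphi^TG=GT_\varphi$. Therefore
$$G=T_\varphi^T\cdot G\cdot QT_{1/\varphi}. \tag{4.4}$$

3. The entries of $T_\varphi^Ty$ are Fourier coefficients of $\varphi(\bar z)\hat y(z)$. Since $1/2=\theta+1/p'$, the Hölder and Hausdorff–Young inequalities give
$$\|T_\varphi^Ty\|_2\le\|\varphi\|_{L^{1/\theta}}\|\hat y\|_{L^{p'}}\le Cn^\theta\|y\|_p .$$

4. Keep only the $k$-th term of $w$. As $2-2\theta\gamma>1$,
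$$\|e_k/\varphi\|_{L^2}^2\le2\,\delta_k^{1-2\theta(\gamma-1)}\int|1-\bar z_kz|^{-2+2\theta\gamma}\le C\delta_k^{2\theta}.$$
Now $QT_{1/\varphi}x=\sum_k\langle\hat x/\varphi,e_k\rangle e_k$. With (4.3) we obtain $\|QT_{1/\varphi}x\|_p\le Cn^{1+\theta}\|x\|_2$.

If $\operatorname{rank}L\le K$, then (4.4) and steps 3 and 4 show that
$$\|G-T_\varphi^TLQT_{1/\varphi}\|_2\le Cn^{1+2\theta}\|G-L\|_p .$$
Take the infimum over $L$. ∎

**Proof of Theorem 3.1.** By homogeneity we may assume $a_K(\Gamma)<1$ and prove the bounds with $1$ in place of $a_K(\Gamma)$. Put $\lambda=\lceil\log K\rceil$ and $s=\sigma_K(\Gamma)$.

1. Let $G$ be an AAK approximant for the rank $K$, and put $R=2+\|\Gamma-G\|_p<\infty$. We have $\|\Gamma-G\|_2=s$ and $a_{2K}(\Gamma-G)<1$. Theorem 4.5(1) gives
$$R\le CK^\theta\lambda^2(s+1). \tag{4.5}$$
For $m\ge K$, let $G_m$ be the sum of $G$ and an AAK approximant of $\Gamma-G$ for the rank $m$. By Lemma 4.6,
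$$\operatorname{rank}G_m\le K+m,\qquad\|\Gamma-G_m\|_2\le2R^{6K/m},\qquad a_{2K+m}(\Gamma-G_m)<1. \tag{4.6}$$

2. Take $m=12K\lambda$ and put $\eta=6K/m=1/(2\lambda)\le1/2$. By (4.6) and Theorem 4.5(1),
$$a_K(G_m)\le1+\|\Gamma-G_m\|_p\le C(K\lambda)^\theta\lambda^2R^\eta .$$
Lemma 4.7 then yields
$$s\le\|\Gamma-G_m\|_2+\sigma_K(G_m)\le C(K\lambda)^{1+3\theta}\lambda^2R^\eta .$$
Insert this into (4.5). Since $1+4\theta<3$, we get $R\le CK^3R^\eta$. Now $1/(1-\eta)\le1+1/\lambda$ and $K^{1/\lambda}\le e$. Hence $R\le CK^3$, which proves assertion (1).

3. For $K\le N<6K$, assertion (2) follows from (1). For $N\ge6K$, put
$$m=\min\{\lfloor N/6\rfloor,K\lambda\},\qquad K'=2K+m,\qquad N'=N-K-m .$$
Then $m\ge K$, $K'\le3K\lambda$ and $N'\ge2N/3\ge K'$. Either $m=K\lambda$ or $m\ge N/12$. In both cases, (4.6) and $R\le CK^3$ give
$$\|\Gamma-G_m\|_2\le CK^{18K/m}\le CK^{216K/N}.$$
Apply Theorem 4.5(2) to $\Gamma-G_m$ with the ranks $K'$ and $N'$. We obtain
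$$h_N(\Gamma)\le h_{N'}(\Gamma-G_m)\le C(\log N)^5\bigl(1+K\lambda N^{\theta-1}\bigr)K^{216K/N}.$$
Since $\lambda\le C\log N$, assertion (2) follows. ∎

## 5 Examples

**Example 1. Random signs on a digit set.** This example proves Theorem 3.2. We first show that convolutions on high-dimensional grids have good unstructured approximations. The idea is that of Alman and Williams [4], and the triangular factorization follows Alman [3]. What matters for us is that $\kappa$ below does not depend on $r$.

**Lemma 5.1.** *For $0<\delta<1$ there is $\kappa\in(0,1)$ with the following property. Let $r,n\ge1$ and $\nu=2^r$. For every convolution operator $\Phi$ on $(\mathbb Z/\nu\mathbb Z)^n$ there is a matrix $L$ with*
$$\operatorname{rank}L\le16\,r\,\nu^ne^{-3\kappa n},\qquad\|\Phi-L\|_p\le\nu^{2\delta n}\|\Phi\|_2\quad(1\le p\le\infty).$$

**Proof.** 1. We have
$$\mathsf H:=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}2^{-1/2}&0\\0&-2^{1/2}\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
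So $\mathsf H^{\otimes n}=VYV^T$, with rows and columns indexed by subsets $x,y\subset\{1,\dots,n\}$. Here $V_{xy}=1$ if $y\subset x$ and $V_{xy}=0$ otherwise. The matrix $Y$ is diagonal with $|Y_{xx}|=2^{|x|-n/2}$.

For $0<\eta<1/4$, let $\Pi$ project onto the $x$ with $\bigl||x|-n/2\bigr|\le\eta n$. Hoeffding's inequality gives $\operatorname{rank}(I-\Pi)\le2^{n+1}e^{-2\eta^2n}$. Put $E=\Pi V\Pi Y\Pi V^T\Pi$. Then
$$\operatorname{rank}(\mathsf H^{\otimes n}-E)\le8\cdot2^ne^{-2\eta^2n}.$$
Each row and column of $\Pi V\Pi$ has at most $\sum_{k\le2\eta n}\binom nk\le2^{H_2(2\eta)n}$ ones, where $H_2$ is the binary entropy. Hence $\|E\|_p\le2^{(\eta+2H_2(2\eta))n}$. Choose $\eta$ so small that this is at most $2^{\delta n}$, and put $\kappa=2\eta^2/3$.

2. Call a matrix *monomial* if it is the product of a permutation matrix and a diagonal unitary matrix. Such matrices are isometries of every $\ell^p$. The radix-2 fast Fourier transform writes the unitary Fourier matrix of order $\nu$ as a product of $r$ copies of $\mathsf H\otimes I_{\nu/2}$ and monomial matrices. Its $n$-th tensor power $F$ is therefore a product of $r$ copies of $\mathsf H^{\otimes n}\otimes I$ and monomial matrices.

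Write $\Phi=F^*DF$ with $D$ diagonal, so that $\|D\|_p=\|\Phi\|_2$. Replace the $2r$ copies of $\mathsf H^{\otimes n}\otimes I$ by $E\otimes I$, one at a time. Each replacement changes the product by a matrix of rank at most $8\nu^ne^{-3\kappa n}$. The final product has norm at most $2^{2r\delta n}\|\Phi\|_2$. ∎

**Proof of Theorem 3.2.** By duality assume $1\le p<2$. We may assume $\varepsilon<\theta$. Put $\delta=\varepsilon/4$ and take $\kappa$ from Lemma 5.1. For $\nu=2^r$ put
$$q=\lfloor\kappa\nu/2\rfloor,\qquad Q=\nu-q .$$
Fix $r$ so large that $q\ge\nu^{1-\delta}$ and $\nu^\delta\ge2$. Note that $\nu e^{-\kappa}\le Q$ and $\nu\le2Q$. Constants $C$ now depend only on $p$ and $\varepsilon$, and $n$ is large. Put $M=Q^n$ and $m=q^n$.

1. *The signals.* For $x\in\{0,\dots,\nu-1\}^n$ let $\pi(x)=\sum_ix_iQ^{i-1}$. The map $\pi$ is a bijection from $\{0,\dots,Q-1\}^n$ onto $[0,M)$. On the full grid each integer has at most $2^n$ preimages, because each digit is determined modulo $Q$ by the preceding ones.

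For signs $\xi_x=\pm1$, indexed by $x\in\{0,\dots,q-1\}^n$, put $f_{M+\pi(x)}=\xi_x$ and $f_k=0$ otherwise. Then $f$ is supported in $[M,2M)$, and $\Gamma_f$ vanishes outside its leading $2M\times2M$ section. Let $\Phi$ be convolution with $\xi$ on $(\mathbb Z/\nu\mathbb Z)^n$.

Embed the section in a cyclic Hankel matrix of order $4M$. Then $\|\Gamma_f\|_2$ and $\|\Phi\|_2$ are bounded by the largest modulus among at most $5\nu^n$ sums $\sum_x\xi_xc_x$ with $|c_x|=1$. For uniformly random signs, each modulus exceeds $t$ with probability at most $4e^{-t^2/(4m)}$. Take
$$t^2=4m\log(40\nu^n)\le Cnm .$$
Then at least half of all sign vectors satisfy $\|\Gamma_f\|_2\le t$ and $\|\Phi\|_2\le t$. We call these signals *flat*.

2. *Unstructured approximation.* Let $T$ be the matrix $(f_{M+i-y})$ with $i\in\mathbb Z$ and $y\in[0,M)$. After reversing the order of the columns, each of the column ranges $[0,M)$ and $[M,2M)$ of $\Gamma_f$ is a submatrix of $T$.

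Identify $y\in[0,M)$ with its digit vector. Adding $x\in\{0,\dots,q-1\}^n$ causes no wrap-around modulo $\nu$, and $\pi(x+y)=\pi(x)+\pi(y)$. So $T$ is obtained from $\Phi$ by restricting the columns and then summing rows over the fibres of $\pi$. The summation has norm at most $2^n$ on $\ell^p$. By Lemma 5.1, every flat $f$ satisfies
$$a_K(\Gamma_f)\le2^{n+1}\nu^{2\delta n}\,t\qquad\text{for }K\ge32\,r\,\nu^ne^{-3\kappa n}. \tag{5.1}$$

3. *A separated family.* A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ sign vectors. A greedy choice gives a family $\mathcal F$ of at least $e^{m/8}/2$ flat signals, any two differing in more than $m/4$ places.

For distinct $f,f'\in\mathcal F$ we have $\|\Gamma_{f-f'}\|_F^2\ge mM$ and $\|\Gamma_{f-f'}\|_2\le2t$. Put $N_n=\lfloor mM/(16t^2)\rfloor$. By the Eckart–Young theorem, the leading $2M\times2M$ section $A$ of $\Gamma_{f-f'}$ satisfies
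$$\|A-B\|_F^2\ge mM-8N_nt^2\ge\frac{mM}2\qquad\text{whenever }\operatorname{rank}B\le2N_n. \tag{5.2}$$

4. *Structured approximation.* Put $\tau=1/(128\log(17\nu))$ and $\rho=\tau m/n$. Suppose that for every $f\in\mathcal F$ there is $g$ with $\operatorname{rank}\Gamma_g\le N_n$ and $\|\Gamma_{f-g}\|_p^p\le\rho$. The error $e=f-g$ is the first column of $\Gamma_{f-g}$, so $\sum_k|e_k|^p\le\rho$.

Round the real and imaginary parts of $e_0,\dots,e_{4M-1}$ to nearest integers. A real number $s$ and its rounding $s'$ satisfy $|s-s'|^2\le|s|^p$ and $|s'|\le4|s|^p$. So the squared rounding error is at most $2\rho$, and the result is a point of $\mathbb Z^{8M}$ of $\ell^1$-norm at most $8\rho$. The number of such points is at most
$$(16M+1)^{8\rho}\le e^{m/16}<|\mathcal F| .$$
Hence two distinct $f,f'\in\mathcal F$ have errors $e,e'$ with the same rounding, and $\sum_{k<4M}|e_k-e'_k|^2\le8\rho$.

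Let $B$ be the leading $2M\times2M$ section of $\Gamma_{g-g'}$. Then $\|A-B\|_F^2\le16M\rho<mM/2$, contradicting (5.2). So some flat $f$ satisfies
$$h_{N_n}(\Gamma_f)\ge(\tau m/n)^{1/p}. \tag{5.3}$$

5. *Choice of $n$.* Given a large $K$, choose $n$ with $(\nu e^{-2\kappa})^n\le K<(\nu e^{-2\kappa})^{n+1}$. Then $K\le\nu^n$ and (5.1) applies. Moreover, with $c=\kappa/(2\log\nu)$,
$$N_n\ge\frac{\nu^ne^{-\kappa n}}{Cn}\ge Ke^{\kappa n/2}\ge K^{1+c}.$$
By (5.3) the rank of $\Gamma_f$ exceeds $N_n\ge K$, so $a_K(\Gamma_f)>0$. Finally, (5.1) and (5.3) give
$$\frac{h_{N_n}(\Gamma_f)}{a_K(\Gamma_f)}\ge\frac{m^\theta}{Cn^{3/2}\,\nu^{3\delta n}}\ge\nu^{(\theta-4\delta)n}\ge K^{\theta-\varepsilon}.$$
Since $h_N$ is non-increasing in $N$, the theorem follows. ∎

**Example 2. The function $1/x$.** Samples of $1/x$ serve as a numerical test in [18]. In the $\ell^1$-norm they give the obstruction of Theorem 3.3.

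**Proof of Theorem 3.3.** Let $p=1$. Put $f_k=1/(k+1)$ for $k<2^{s+1}$ and $f_k=0$ otherwise. Then $\|f\|_1\le s+2$. Recall that the operator norm on $\ell^1$ is the largest $\ell^1$-norm of a column.

1. Put $u_t=P_{[t,\infty)}f$. Since $f$ is non-increasing, the distance from the $t$-th column of $\Gamma_f$ to $u_t$ is
$$\sum_{k<t}f_{k+t}+\sum_{k\ge t}(f_k-f_{k+t})=2\sum_{t\le k<2t}f_k\le2 .$$
The norms $\|u_t\|_1$ decrease from $\|f\|_1$ to $0$ in steps of at most $1$, and $\|u_t-u_{t'}\|_1=\bigl|\|u_t\|_1-\|u_{t'}\|_1\bigr|$. For $j=1,\dots,K$, choose one $u_t$ whose norm is within $1$ of $j\|f\|_1/K$. Every $u_t$ lies within $\|f\|_1/(2K)+1$ of one of these $K$ vectors or of $0$. Hence
$$a_K(\Gamma_f)\le\frac{s+2}{2K}+3 .$$

2. Let $\operatorname{rank}\Gamma_g\le N$ and $e=f-g$. For $0\le m<s$, put $I_m=[2^m,2^{m+2})$ and $x_m=2^{-m/2}\mathbf 1_{[2^m,2^{m+1})}$. For every sequence $u$ and $l\le m$,
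$$|x_l^T\Gamma_ux_m|\le2^{-(m-l)/2}\|P_{I_m}u\|_1 .$$
Also $x_m^T\Gamma_fx_m\ge1/4$ and $\|P_{I_m}f\|_1\le\log4$.

Call $m$ *good* if $\|P_{I_m}e\|_1\le1/8$. If there are more than $14N$ good indices, then $N+1$ of them lie in one residue class modulo $14$. Consider the matrix $(x_l^T\Gamma_gx_m)$ on these indices. Its diagonal entries have modulus at least $1/8$. Its other entries have modulus at most $2\cdot2^{-|m-l|/2}$, and in each row these moduli add up to at most $4/127<1/8$. So the matrix is invertible, contradicting $\operatorname{rank}\Gamma_g\le N$.

Thus at least $s-14N$ indices are not good. Each integer lies in at most two of the $I_m$, so $\|e\|_1\ge(s-14N)/16$. Consequently
$$\Lambda_1(K,N)\ge\frac{(s-14N)/16}{(s+2)/(2K)+3}\longrightarrow\frac K8\qquad(s\to\infty).$$
This completes the proof. ∎
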